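\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\numberwithin{equation}{section}

\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Tb}{\overline{T}}
\newcommand{\te}{\widetilde{\eta}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of the Uniform Stability\\ of the Particle Filter Derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online maximum likelihood estimation in a state-space model requires the
derivative of the optimal filter with respect to the model parameter, which can
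be estimated by the $N$-particle method of \citet{PDS11}. \citet{DDS15} proved
that, under mixing conditions, the $\mathbb{L}_r$ error of this estimate is of
order $N^{-1/2}$ uniformly in time, and that it obeys a central limit theorem
whose variance is bounded in time. We give a short, self-contained proof of both
results under the same assumptions. The error in the weights carried by the
particles solves a contracting linear recursion. Its forcing term is an error of
the ordinary particle filter on a non-random test function. The stability of the
derivative therefore follows from that of the filter by summing one geometric
series. The constants are explicit and also give Gaussian tail bounds that are
uniform in time.

\emph{Some key words}: State-Space Models, Sequential Monte Carlo, Filter
derivative, Backward kernels, Time-uniform error bounds.
\end{abstract}

\section{Introduction}\label{sec:intro}

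A state-space model describes observations $\{Y_n\}_{n\geq0}$ in $\mathcal{Y}$ as
conditionally independent measurements of a hidden Markov chain
$\{X_n\}_{n\geq0}$ in $\X$:
\[
X_0\sim\pi_\theta(x_0)\,dx_0,\qquad
X_n\,|\,x_{n-1}\sim f_\theta(x_n|x_{n-1})\,dx_n,\qquad
Y_n\,|\,x_n\sim g_\theta(y_n|x_n)\,dy_n .
\]
Here $dx$ and $dy$ are reference measures and $\theta$ ranges over an open set
$\Theta\subseteq\mathbb{R}^d$. We fix $\theta$ and a record
$y=\{y_n\}_{n\geq0}$, drop both from the notation, and put
\[
g_n(x)=g_\theta(y_n|x),\qquad q_n(z,x)=g_{n-1}(z)f(x|z).
\]
The law of $X_{0:n}=(X_0,\ldots,X_n)$ given $y_{0:n-1}$ is
\begin{equation}\label{eq:Q}
\QQ_n(dx_{0:n})\propto\pi(x_0)\prod_{k=1}^n q_k(x_{k-1},x_k)\,dx_{0:n},
\end{equation}
and its last marginal $\eta_n$ is the filter. The bootstrap particle filter
estimates $\eta_n$ by $\eta_n^N=N^{-1}\sum_{i=1}^N\delta_{X_n^{(i)}}$. Given the
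$\sigma$-field $\F_{n-1}^N$ generated by the particles up to time $n-1$ (trivial
when $n=0$), the $X_n^{(i)}$ are independent with law $\te_n^N$, where
\begin{equation}\label{eq:sampling}
\te_0^N=\eta_0,\qquad
\te_n^N(dx)=\frac{\eta_{n-1}^N(q_n(\cdot,x))}{\eta_{n-1}^N(g_{n-1})}\,dx,
\quad n\geq1 .
\end{equation}
With $\eta_{n-1}$ in place of $\eta_{n-1}^N$, this is Bayes' formula for $\eta_n$.

Our subject is the filter derivative $\zeta_n=\nabla_\theta\eta_n$ and the
estimate $\zeta_n^N$ of it that \citet{PDS05,PDS11} build from these particles at
cost $\mathcal{O}(N^2)$ per step. \citet{DDS15} proved two theorems about this
estimate: a time-uniform $\mathbb{L}_r$ bound, and a Central Limit Theorem (CLT)
with a time-uniform bound on the variance. They expand the error over all pairs
consisting of a term of the score and a sampling step, and estimate each pair
using both forward and backward forgetting. Among later works, \citet{OW20}
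extended the CLT and the variance bound to a variant with linear cost, reusing
these techniques. \citet{TD21} proved a time-uniform $\mathcal{O}(N^{-1})$ bound
on the bias, starting from a forgetting theorem for the nonlinear flow of the pair
$(\eta_n,\zeta_n)$. The bounds of \citet{DL13} for smoothed additive functionals
apply to the score itself, but they grow with $n$.

This paper proves both theorems of \citet{DDS15} by a shorter route. We deduce the
$\mathbb{L}_r$ bound for $\zeta_n^N$ directly from the classical bound for
$\eta_n^N$. The deduction uses no measures on paths, no expansion over pairs of
times and no forgetting theorem for $\zeta_n$. The variance bound is then a
corollary, so the CLT is only needed for fixed $n$.

To our knowledge this reduction is new, but its ingredients are not. It starts
from the usual perturbation identity for products of Markov kernels (see e.g.\
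\citealp{Mit05}). In a similar spirit, \citet{CGGL22} bound additive smoothing
errors by the one-step errors of variational backward kernels. The closest
argument we know is that of \citet[Proposition 5.1]{TD21}, who unroll the
recursion for the particle weights and use the contraction of the particle
backward kernels to show that $\zeta_n^N$ stays bounded. We apply that device to
the error in the weights. Our two supporting lemmas are also known, and are
credited where they appear. We prove them in full, so that apart from textbook
facts the only result used without proof is Hoeffding's inequality.

Section \ref{sec:computing} recalls the estimate. Section \ref{sec:stability}
states the theorems and explains the argument, and Section \ref{sec:application}
draws a consequence for the gradient of the log-likelihood. The proofs of the
theorems are in the Appendix.

\subsection{Notation and definitions}

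Let $\B(E)$ be the set of bounded measurable real functions on $E$, and let
$\osc(h)=\sup h-\inf h$. For a measure $\nu$ and a kernel $K$ we write
$\nu(h)=\int h\,d\nu$ and $K(h)(x)=\int K(x,dz)h(z)$. For a probability measure
$\nu$ and a positive function $w$, set
\[
\Cov_\nu(\varphi,h)=\nu(\varphi h)-\nu(\varphi)\nu(h),\qquad
\Var_\nu(h)=\Cov_\nu(h,h),\qquad
\Psi_w(\nu)(h)=\frac{\nu(wh)}{\nu(w)}.
\]
The symbols $\mathbb{P}$, $\E$ and $\|Z\|_r=(\E|Z|^r)^{1/r}$ refer to the
randomness of the particles only, and $|\cdot|$ is the Euclidean norm.

The forward kernels are $Q_n(z,dx)=q_n(z,x)\,dx$ and $Q_{k,n}=Q_{k+1}\cdots Q_n$,
where $Q_{n,n}$ is the identity. Thus $\eta_n\propto\eta_kQ_{k,n}$ and
$\te_n^N\propto\eta_{n-1}^NQ_n$. The exact and particle backward kernels are
\begin{equation}\label{eq:M}
M_n(x,\cdot)=\Psi_{q_n(\cdot,x)}(\eta_{n-1}),\qquad
M_n^N(x,\cdot)=\Psi_{q_n(\cdot,x)}(\eta_{n-1}^N),\qquad n\geq1 .
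\end{equation}
Bayes' formula gives the first equality below, and the second is a definition:
\begin{equation}\label{eq:backward}
\QQ_n(dx_{0:n})=\eta_n(dx_n)\prod_{k=1}^nM_k(x_k,dx_{k-1}),\qquad
\QQ_n^N(dx_{0:n})=\eta_n^N(dx_n)\prod_{k=1}^nM_k^N(x_k,dx_{k-1}).
\end{equation}
To state the CLT we also need, for $0\leq p\leq n$ and $F\in\B(\X^{n+1})$,
\[
G_{p,n}=\frac{Q_{p,n}(1)}{\eta_pQ_{p,n}(1)},\qquad
D_{p,n}(F)(x_p)=\int\prod_{k=1}^pM_k(x_k,dx_{k-1})
\prod_{k=p+1}^nQ_k(x_{k-1},dx_k)\,F(x_{0:n}).
\]

\section{Computing the filter derivative}\label{sec:computing}

Let $t_0=\nabla\log\pi$, let $t_k=\nabla\log q_k$ for $k\geq1$, and let
$T_n(x_{0:n})=t_0(x_0)+\sum_{k=1}^nt_k(x_{k-1},x_k)$ be the score. Integrating
$x_{0:n-1}$ out of $T_n$ with the exact or the particle backward kernels gives
functions $\Tb_n$ and $\Tb_n^N$ of $x_n$. They satisfy $\Tb_0=\Tb_0^N=t_0$ and
\begin{align}
\Tb_n(x)&=\int M_n(x,dz)\,\bigl[\Tb_{n-1}(z)+t_n(z,x)\bigr],\label{eq:T}\\
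\Tb_n^N(x)&=\int M_n^N(x,dz)\,\bigl[\Tb_{n-1}^N(z)+t_n(z,x)\bigr].\label{eq:TN}
\end{align}
Regard $\varphi\in\B(\X)$ also as the function $\varphi(x_n)$ of a path.
Differentiating \eqref{eq:Q} under the integral sign, which Assumption (A) below
permits, gives
\begin{equation}\label{eq:zeta}
\zeta_n(\varphi)=\Cov_{\QQ_n}(\varphi,T_n)=\Cov_{\eta_n}(\varphi,\Tb_n).
\end{equation}
The particle estimate is
\begin{equation}\label{eq:zetaN}
\zeta_n^N(\varphi)=\Cov_{\QQ_n^N}(\varphi,T_n)=\Cov_{\eta_n^N}(\varphi,\Tb_n^N).
\end{equation}
This is the output of Algorithm 1 of \citet{DDS15}, which stores the weights
$\Tb_n^N(X_n^{(i)})$ and updates them by \eqref{eq:TN}. Note that \eqref{eq:TN}
defines $\Tb_n^N$ on all of $\X$, before the particles at time $n$ are drawn.

\section{Stability of the particle estimates}\label{sec:stability}

We work under the assumption of \citet{DDS15}.

\medskip\noindent\textbf{(A)} The measures $dx$ and $dy$ are finite. The densities
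$\pi_\theta$, $f_\theta$, $g_\theta$ are differentiable in $\theta$, and for some
finite positive constants $\rho,\delta,c$ they satisfy, at all arguments and all
$\theta\in\Theta$,
\[
\rho^{-1}\leq f_\theta\leq\rho,\qquad
\delta^{-1}\leq g_\theta\leq\delta,\qquad
\max\{|\nabla\log\pi_\theta|,|\nabla\log f_\theta|,|\nabla\log g_\theta|\}\leq c .
\]

The next two statements are Theorems 3.1 and 3.2 of that paper, with the constants
made explicit.

\begin{theo}\label{theo:Lr}
Under (A), for every $\theta$, $y$, $n\geq0$, $N\geq1$, $r\geq1$ and
$\varphi\in\B(\X)$ with $\osc(\varphi)\leq1$,
\[
\sqrt N\,\bigl\|\zeta_n^N(\varphi)-\zeta_n(\varphi)\bigr\|_r\leq C\sqrt r,
\qquad\text{where } C=28\,d\,c\,\rho^{14}\delta^6 .
\]
\end{theo}

Let $V_0,V_1,\ldots$ be independent centered Gaussian fields on $\B(\X)$, where
$V_p$ has covariance $\Cov_{\eta_p}$. They act on vector-valued functions
coordinate by coordinate.

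\begin{theo}\label{theo:clt}
Under (A), for every $\theta$, $y$, $n\geq0$ and $\varphi\in\B(\X)$ with
$\osc(\varphi)\leq1$, the error $\sqrt N(\zeta_n^N-\zeta_n)(\varphi)$ converges in
distribution as $N\to\infty$ to
\[
Z_n=\sum_{p=0}^nV_p\left(G_{p,n}\frac{D_{p,n}(F_n-\QQ_n(F_n))}{D_{p,n}(1)}\right),
\qquad F_n=(\varphi-\QQ_n(\varphi))(T_n-\QQ_n(T_n)).
\]
Moreover $\E|Z_n|^2\leq2C^2$, with $C$ as in Theorem \ref{theo:Lr}.
\end{theo}

The proof of Theorem \ref{theo:Lr} rests on subtracting \eqref{eq:T} from
\eqref{eq:TN} in the following way:
\begin{equation}\label{eq:key}
\Tb_n^N-\Tb_n=M_n^N\bigl(\Tb_{n-1}^N-\Tb_{n-1}\bigr)+\eps_n,
\end{equation}
where
\begin{equation}\label{eq:eps}
\eps_n(x)=\int(M_n^N-M_n)(x,dz)\,\bigl[\Tb_{n-1}(z)+t_n(z,x)\bigr].
\end{equation}
The past error depends on the particles in a complicated way. However, it is
carried forward by $M_n^N$, which contracts oscillations for every configuration
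of the particles, so this dependence never has to be examined. The new error
$\eps_n(x)$ involves only the exact function $\Tb_{n-1}$. For fixed $x$ it is
therefore an error of the particle filter on a non-random test function.

One might expect to need a bound on $\sup_x|\eps_n(x)|$, which pointwise moment
bounds do not supply. But the next kernel $M_{n+1}^N$ is dominated by a multiple
of $\eta_n^N$, so only the average of $|\eps_n|$ over the newly drawn particles
matters, and Fubini's theorem controls that average. These observations replace
Lemmas 7.5, 7.6, 7.8 and 7.9 of \citet{DDS15}, which make up most of the original
proof.

\section{Application to recursive parameter estimation}\label{sec:application}

Recursive maximum likelihood \citep{LM97,PDS11} moves the parameter along
\[
S_n=\nabla\log p_\theta(y_n|y_{0:n-1})
=\frac{\eta_n(\nabla g_n)+\zeta_n(g_n)}{\eta_n(g_n)} .
\]
Let $S_n^N$ be the same expression with $\eta_n^N$ and $\zeta_n^N$, computed at a
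fixed $\theta$. Then
\[
S_n^N-S_n=\frac{(\eta_n^N-\eta_n)(\nabla g_n-S_ng_n)+(\zeta_n^N-\zeta_n)(g_n)}
{\eta_n^N(g_n)} .
\]
By (A), \eqref{eq:zeta} and \eqref{eq:oscT} below, $S_n$ is bounded uniformly in
$n$. Theorem \ref{theo:Lr} and Lemma \ref{lem:filter} thus give
$\|S_n^N-S_n\|_r\leq C'\sqrt{r/N}$, where $C'$ depends only on $d,c,\rho,\delta$.
Markov's inequality turns these moment bounds into Gaussian tail bounds: for all
$n$, $N$, $r\geq1$ and $\osc(\varphi)\leq1$,
\[
\mathbb{P}\Bigl(|(\zeta_n^N-\zeta_n)(\varphi)|>eC\sqrt{r/N}\Bigr)\leq e^{-r},
\qquad
\mathbb{P}\Bigl(|S_n^N-S_n|>eC'\sqrt{r/N}\Bigr)\leq e^{-r}.
\]

\section{Conclusion}

Under (A), the estimate of the filter derivative inherits its time-uniform
accuracy from the particle filter on which it is built. The proof of Theorem
\ref{theo:Lr} uses only two properties of the sampling scheme: the error bound for
$\eta_n^N$, and the fact that $\eta_n^N$ has conditional mean $\te_n^N$. It
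therefore applies to any other resampling rule with these properties. We have not
tried to weaken (A), which essentially confines the results to compact state
spaces, or to optimize the constant $C$.

\section{Appendix}

Assumption (A) is in force throughout. We treat the derivative in one direction,
replacing $t_k$ by $v\cdot t_k$ for a unit vector $v$. So $t_k$ is real-valued
with $|t_k|\leq2c$. The vector statements follow by summing over the $d$
coordinates in Theorem \ref{theo:Lr} and by the Cram\'er--Wold device in Theorem
\ref{theo:clt}. Put
\[
\kappa=\rho^2\delta^2,\qquad\lambda=1-\rho^{-2},\qquad
L=\frac{\kappa}{1-\lambda}=\rho^2\kappa\geq1 ,
\]
with the convention $\lambda^0=1$. The ratio of any two values of $q_k$ is at most
$\kappa$. For $k\geq1$ the density of $\te_k^N$ is at most $\rho$. Also
$\int dx\leq\rho$, because $f(\cdot|z)\geq\rho^{-1}$ integrates to one.

We begin with four elementary facts, in which $\mu,\nu$ are probability measures
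and all functions are bounded.

\medskip\noindent\emph{Contraction.} Let $K$ be a Markov kernel of the form
$K(x,\cdot)=\Psi_{a(x,\cdot)}(\nu)$ with $\rho^{-1}\leq a\leq\rho$. Then
$K(x,\cdot)-\rho^{-2}\nu$ is a nonnegative measure of mass $\lambda$ for each $x$,
so
\begin{equation}\label{eq:contract}
\osc(K(h))\leq\lambda\osc(h).
\end{equation}
This covers $M_k$ and $M_k^N$: take $a(x,z)=f(x|z)$ and
$\nu=\Psi_{g_{k-1}}(\eta_{k-1})$ or $\nu=\Psi_{g_{k-1}}(\eta_{k-1}^N)$.

\medskip\noindent\emph{Ratios.} Let $w>0$ satisfy $\sup w\leq\kappa\inf w$, and
put $\psi=w\,(h-m)/\inf w$ with $m=\Psi_w(\mu)(h)$. The function $\psi$ does not
depend on $\nu$, and
\begin{equation}\label{eq:ratio}
|\Psi_w(\nu)(h)-\Psi_w(\mu)(h)|\leq|(\nu-\mu)(\psi)|,\qquad
\osc(\psi)\leq\kappa\osc(h).
\end{equation}
Indeed, the difference on the left equals $\nu(\psi)\inf w/\nu(w)$, while
$\mu(\psi)=0$ and $\kappa(\inf h-m)\leq\psi\leq\kappa(\sup h-m)$.

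\medskip\noindent\emph{Covariances.} For every constant $s$ we have
$\Cov_\nu(\varphi,h)=\nu\bigl((\varphi-\nu(\varphi))(h-s)\bigr)$. Hence
\begin{equation}\label{eq:cov1}
|\Cov_\nu(\varphi,h)|\leq\osc(\varphi)\min\{\nu(|h|),\osc(h)\}.
\end{equation}
Centering both functions under $\mu$ changes neither covariance below, so
\begin{equation}\label{eq:cov2}
\Cov_\nu(\varphi,h)-\Cov_\mu(\varphi,h)
=(\nu-\mu)\bigl((\varphi-\mu(\varphi))(h-\mu(h))\bigr)
-(\nu-\mu)(\varphi)\,(\nu-\mu)(h).
\end{equation}

\noindent\emph{Sampling.} Let $\mu^N$ be the empirical measure of $N$ independent
draws from $\mu$. The inequality of \citet{Hoe63} states that
$S=\sqrt N(\mu^N-\mu)(\psi)$ satisfies $\mathbb{P}(|S|>u)\leq2e^{-2u^2}$ for $u>0$
when $\osc(\psi)\leq1$. Integration gives $\E S^{2j}\leq2^{1-j}j!\leq j^j$ for
integers $j\geq1$. Taking $j=\lceil r/2\rceil\leq r$ and rescaling $\psi$,
\begin{equation}\label{eq:hoeffding}
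\|(\mu^N-\mu)(\psi)\|_r\leq\osc(\psi)\sqrt{r/N},\qquad r\geq1 .
\end{equation}

The following bound for the particle filter, and its telescoping proof, are
classical; see \citet{DG01} and \citet[Theorem 7.4.4]{DM04}.

\begin{lem}\label{lem:filter}
For all $n\geq0$, $N\geq1$, $r\geq1$ and $\varphi\in\B(\X)$,
\[
\|(\eta_n^N-\eta_n)(\varphi)\|_r\leq\alpha\osc(\varphi),\qquad
\text{where }\alpha=L\sqrt{r/N}.
\]
\end{lem}

\begin{proof}
For $0\leq k\leq n$ let $w_k=Q_{k,n}(1)$ and $h_k=Q_{k,n}(\varphi)/w_k$. Then
$w_n=1$, $h_n=\varphi$, and for $k<n$,
\[
w_k(x)=\int q_{k+1}(x,z)w_{k+1}(z)\,dz,\qquad
h_k(x)=\frac{\int f(z|x)w_{k+1}(z)h_{k+1}(z)\,dz}{\int f(z|x)w_{k+1}(z)\,dz}.
\]
So $\sup w_k\leq\kappa\inf w_k$, and $\osc(h_k)\leq\lambda^{n-k}\osc(\varphi)$ by
\eqref{eq:contract}. Since $\te_k^N\propto\eta_{k-1}^NQ_k$, we have
$\Psi_{w_k}(\te_k^N)(h_k)=\Psi_{w_{k-1}}(\eta_{k-1}^N)(h_{k-1})$ for $k\geq1$, and
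therefore
\[
(\eta_n^N-\eta_n)(\varphi)
=\sum_{k=0}^n\bigl[\Psi_{w_k}(\eta_k^N)(h_k)-\Psi_{w_k}(\te_k^N)(h_k)\bigr].
\]
Apply \eqref{eq:ratio} with $\mu=\te_k^N$, and then \eqref{eq:hoeffding}
conditionally on $\F_{k-1}^N$. The $k$th term has $\mathbb{L}_r$ norm at most
$\kappa\lambda^{n-k}\osc(\varphi)\sqrt{r/N}$. Summing over $k$ gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{theo:Lr}}

By \eqref{eq:zeta} and \eqref{eq:zetaN},
$(\zeta_n^N-\zeta_n)(\varphi)=I+J$, where
\[
I=\Cov_{\eta_n^N}(\varphi,\Tb_n)-\Cov_{\eta_n}(\varphi,\Tb_n),\qquad
J=\Cov_{\eta_n^N}(\varphi,\Tb_n^N-\Tb_n).
\]

\noindent\emph{Step 1: the exact weights.} By \eqref{eq:T} and
\eqref{eq:contract}, $\osc(\Tb_k)\leq\lambda\osc(\Tb_{k-1})+4c$. Since
$\osc(\Tb_0)\leq4c$,
\begin{equation}\label{eq:oscT}
\osc(\Tb_k)\leq b:=4c\rho^2\qquad\text{for all }k\geq0 .
\end{equation}
Expand $I$ by \eqref{eq:cov2} with $\mu=\eta_n$. The function
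$(\varphi-\eta_n(\varphi))(\Tb_n-\eta_n(\Tb_n))$ is non-random with oscillation at
most $2b$, and $|(\eta_n^N-\eta_n)(\Tb_n)|\leq b$. Lemma \ref{lem:filter} gives
$\|I\|_r\leq3b\alpha$.

\medskip\noindent\emph{Step 2: the error made in one step.} Fix $k\geq1$ and
$x\in\X$. By \eqref{eq:M} and \eqref{eq:eps},
\[
\eps_k(x)=\Psi_w(\eta_{k-1}^N)(h)-\Psi_w(\eta_{k-1})(h),\qquad
w=q_k(\cdot,x),\quad h=\Tb_{k-1}+t_k(\cdot,x).
\]
Both $w$ and $h$ are non-random, and $\osc(h)\leq b+4c\leq2b$. So \eqref{eq:ratio}
with $\mu=\eta_{k-1}$ and Lemma \ref{lem:filter} give
$\|\eps_k(x)\|_r\leq2\kappa b\alpha$. The function $\eps_k$ is determined by
$\F_{k-1}^N$, and given $\F_{k-1}^N$ each $X_k^{(i)}$ has law $\te_k^N$. By
Jensen's inequality and Fubini's theorem,
\[
\E\bigl[\eta_k^N(|\eps_k|)^r\bigr]\leq\E\bigl[\eta_k^N(|\eps_k|^r)\bigr]
=\E\bigl[\te_k^N(|\eps_k|^r)\bigr]
\leq\rho\int\E|\eps_k(x)|^r\,dx\leq\rho^2(2\kappa b\alpha)^r .
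\]
As $\rho^{2/r}\kappa\leq L$, we obtain
\begin{equation}\label{eq:local}
\bigl\|\eta_k^N(|\eps_k|)\bigr\|_r\leq2Lb\alpha .
\end{equation}

\noindent\emph{Step 3: summing the errors.} If $n=0$ then $J=0$. If $n\geq1$,
iterating \eqref{eq:key} from $\Tb_0^N=\Tb_0$ gives
\[
\Tb_n^N-\Tb_n=\eps_n+\sum_{k=1}^{n-1}M_n^N\cdots M_{k+1}^N(\eps_k).
\]
For every $x$, the density of $M_{k+1}^N(x,\cdot)$ with respect to $\eta_k^N$
takes values in $[0,\kappa]$. Hence
$\osc(M_{k+1}^N(\eps_k))\leq\kappa\,\eta_k^N(|\eps_k|)$. By \eqref{eq:contract},
each of the other $n-1-k$ kernels contributes a factor $\lambda$. So
\eqref{eq:cov1} gives, for every realization of the particles,
\[
|J|\leq\eta_n^N(|\eps_n|)+\kappa\sum_{k=1}^{n-1}\lambda^{n-1-k}\,\eta_k^N(|\eps_k|).
\]
By \eqref{eq:local}, $\|J\|_r\leq(1+L)\,2Lb\alpha$. Altogether,
\[
\|I+J\|_r\leq(3+2L+2L^2)\,b\alpha\leq7L^3b\sqrt{r/N}
=28\,c\,\rho^{14}\delta^6\sqrt{r/N},
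\]
which is the required bound for one coordinate. \qed

\subsection{Proof of Theorem \ref{theo:clt}}

We need a CLT for $\QQ_n^N$ at a fixed time, with no uniformity in $n$. This
result is due to \citet{DDS10} and \citet{DGMO11}. We prove it by the induction on
conditional characteristic functions that \citet{Cho04} and \citet{Kun05} use for
the filter.

\begin{lem}\label{lem:clt}
Let $n\geq0$ and $F\in\B(\X^{n+1})$ with $\QQ_n(F)=0$. As $N\to\infty$,
$\sqrt N\,\QQ_n^N(F)$ converges in distribution to a centered Gaussian variable
with variance
\[
\sigma_n^2(F)=\sum_{p=0}^n\Var_{\eta_p}
\left(\frac{D_{p,n}(F)}{\eta_pQ_{p,n}(1)}\right).
\]
\end{lem}

\begin{proof}
For $n=0$ this is the CLT for independent samples. Suppose it holds at time $n-1$.
In particular, the integral under $\QQ_{n-1}^N$ of any fixed bounded function
converges in probability to its integral under $\QQ_{n-1}$. Define
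\[
H^N(x)=\frac{\int\QQ_{n-1}^N(dx_{0:n-1})\,q_n(x_{n-1},x)F(x_{0:n-1},x)}
{\eta_{n-1}^N(q_n(\cdot,x))},\qquad
F'(x_{0:n-1})=\frac{\int Q_n(x_{n-1},dx_n)F(x_{0:n})}{\eta_{n-1}(g_{n-1})}.
\]
Removing the superscripts $N$ turns $H^N$ into $H=D_{n,n}(F)$, and
$\QQ_{n-1}(F')=\QQ_n(F)=0$. By \eqref{eq:backward}, $\QQ_n^N(F)=\eta_n^N(H^N)$. So
$\sqrt N\,\QQ_n^N(F)=U_N+W_N$, where, using \eqref{eq:sampling},
\[
U_N=\sqrt N\,\te_n^N(H^N)
=\frac{\eta_{n-1}(g_{n-1})}{\eta_{n-1}^N(g_{n-1})}\sqrt N\,\QQ_{n-1}^N(F'),
\qquad W_N=\sqrt N(\eta_n^N-\te_n^N)(H^N).
\]
The variable $U_N$ is $\F_{n-1}^N$-measurable. By the induction hypothesis and
Slutsky's lemma, it has a centered Gaussian limit with variance
$\sigma_{n-1}^2(F')$.

Given $\F_{n-1}^N$, the variable $\sqrt N\,W_N$ is a sum of $N$ independent,
identically distributed, centered terms, bounded by $2\sup|F|$ and with variance
$s_N^2=\Var_{\te_n^N}(H^N)$. Let $u^N$ and $u$ be the densities of $\te_n^N$ and
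$\eta_n$. For each $x$, the induction hypothesis gives $u^N(x)\to u(x)$ and
$H^N(x)\to H(x)$ in probability. These functions are uniformly bounded and $dx$ is
finite, so $\E\int|u^N(H^N)^j-uH^j|\,dx\to0$ for $j=1,2$. Thus
$s_N^2\to s^2=\Var_{\eta_n}(H)$ in probability. For real $\xi$, Taylor's formula
gives
\[
\E\bigl[e^{i\xi W_N}\,\big|\,\F_{n-1}^N\bigr]
=\Bigl(1-\frac{\xi^2s_N^2}{2N}+\mathcal{O}(N^{-3/2})\Bigr)^N,
\]
with a non-random constant in the remainder. This tends to $e^{-\xi^2s^2/2}$ in
probability, and hence in $\mathbb{L}_1$ because it is bounded. Multiplying by
$e^{i\xi U_N}$ and taking expectations shows that $U_N+W_N$ has a centered
Gaussian limit with variance $\sigma_{n-1}^2(F')+s^2$.

Finally, for $p<n$ we have
\[
D_{p,n}(F)=\eta_{n-1}(g_{n-1})\,D_{p,n-1}(F'),\qquad
\eta_pQ_{p,n}(1)=\eta_{n-1}(g_{n-1})\,\eta_pQ_{p,n-1}(1).
\]
So the terms $p<n$ of $\sigma_n^2(F)$ add up to $\sigma_{n-1}^2(F')$, and the term
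$p=n$ is $s^2$.
\end{proof}

We now prove the theorem. By \eqref{eq:zeta}, \eqref{eq:zetaN} and
\eqref{eq:cov2},
\[
(\zeta_n^N-\zeta_n)(\varphi)
=\QQ_n^N\bigl(F_n-\QQ_n(F_n)\bigr)
-(\QQ_n^N-\QQ_n)(\varphi)\,(\QQ_n^N-\QQ_n)(T_n).
\]
For fixed $n$ the functions $T_n$ and $F_n$ are bounded. By Lemma \ref{lem:clt}
the last product is of order $N^{-1}$ in probability, and so
$\sqrt N(\zeta_n^N-\zeta_n)(\varphi)$ has a centered Gaussian limit with variance
$\sigma_n^2(F_n-\QQ_n(F_n))$. This is the law of $Z_n$, because
$D_{p,n}(1)=Q_{p,n}(1)$ gives $G_{p,n}/D_{p,n}(1)=1/\eta_pQ_{p,n}(1)$. Lastly,
Fatou's lemma for convergence in distribution and Theorem \ref{theo:Lr} with $r=2$
give
\[
\E|Z_n|^2\leq\liminf_{N\to\infty}N\,\E\bigl|(\zeta_n^N-\zeta_n)(\varphi)\bigr|^2
\leq2C^2 ,
\]
and this last step applies directly to the vector-valued error. \qed

\end{document}
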